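# The Attainable Orders of Adaptive Regularization for Hammerstein Type Equations with Ill-Posed Linear and Monotone Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Hammerstein type equation $KF(x)=y$ in Hilbert space, where $K$ is compact and injective, $F$ is continuous and monotone, and both factors may be ill-posed. The solution satisfies a Hölder source condition for each factor, with known radius and unknown exponents $(\nu,\mu)$. We determine all functions $\rho$ for which the order $\delta^{\rho(\nu,\mu)}$ can be guaranteed for every such $F$, uniformly on each source set, without knowledge of the exponents.

For bounded noise these functions are characterized by one inequality, and each is attained by splitting the equation and applying the balancing principle twice. The orders available with known exponents can be attained simultaneously if and only if the admissible pairs $(\nu,\mu)$ are totally ordered. For white noise and polynomially decaying singular values of $K$, we obtain the characterization up to factors $\delta^{-o(1)}$. In that model adaptation is free on strips of exponents of an explicit maximal width, which is strictly smaller for nonlinear than for linear $F$.

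**Mathematics Subject Classification:** 65J20, 65J15, 47J06, 62G05

**Keywords:** Hammerstein type operator, Monotone operator, Balancing principle, Adaptation, Lower bounds

## 1 Introduction

This paper is concerned with the accuracy to which a Hammerstein type equation
$$KF(x)=y \tag{1}$$
can be solved when the smoothness of its solution $\hat x$ is unknown. Here $X,Y$ are real Hilbert spaces, $K:X\to Y$ is linear, compact and injective, and $F:X\to X$ is continuous and monotone, that is,
$$\langle F(x)-F(u),x-u\rangle\ge0,\qquad x,u\in X.$$
The data $y^\delta$ either contain bounded noise,
$$\|y-y^\delta\|\le\delta, \tag{2}$$
or are perturbed by Gaussian white noise of intensity $\delta$.

A natural procedure is to solve in turn
$$Kz=y,\qquad F(x)=z. \tag{3}$$
In [7] and [5] this is done under the assumption that $F'$ has a bounded inverse, so that only the first equation is ill-posed. The balancing principle of Pereverzev and Schock [13], which goes back to Lepskii [11], then gives the optimal order.

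In [6], George and Kunhanandan allow both equations to be ill-posed. They compute an adaptive approximation $z^\delta$ of $F(\hat x)$ and solve
$$F(x)+(x-x_0)=z^\delta.$$
Their error bound has the order of the linear stage. However, their hypothesis (42) implies that the initial guess $x_0$ already has this accuracy. The question of adaptive optimal order with a fixed $x_0$ is thus left open.

For fixed $x_0$, the standard regularization of the second equation is Lavrentiev's method (see [15]),
$$F(x)+\beta(x-x_0)=z. \tag{4}$$
Two smoothness indices now appear: $\nu$, in the condition $F(\hat x)=(K^*K)^\nu w$, and $\mu$, in the order $\beta^\mu$ of the approximation error of (4). For $p=(\nu,\mu)$ put
$$a(p)=\frac{2\nu}{2\nu+1},\qquad b(p)=\frac{\mu}{\mu+1}.$$
If $p$ is known, the two stages give the error $O(\delta^{a(p)b(p)})$. Otherwise the second stage receives data with the unknown noise level $\delta^{a(p)}$. This recalls Bakushinskii's theorem [1], but that theorem does not apply, since $\delta$ is known and a method need not split (1).

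We determine exactly what can be achieved when $p$ is only known to lie in a set $P$. Error bounds are required to be uniform on source sets of known radius. For bounded noise, the orders $\delta^{\rho(p)}$, $p\in P$, are simultaneously attainable for every $F$ if and only if
$$\min\{\rho(p),\rho(q)\}\le a(p)\,b(q),\qquad p,q\in P. \tag{A}$$
Sufficiency is proved by a splitting method. Necessity holds for all methods and every $K$, already for one suitably chosen linear $F$, which satisfies the nonlinearity condition of [6] trivially.

In particular, the exponent $ab$ can be guaranteed on $P$ only if $P$ is totally ordered. On $P=(0,1]^2$, no fixed positive fraction of it can be guaranteed.

For white noise, suppose that the singular values of $K$ behave like $j^{-r}$, and put
$$a_\theta(p)=\frac{2\nu}{2\nu+1+\theta/r}.$$
Up to factors $\delta^{-o(1)}$, the orders attainable for every $F$ are those satisfying (A) and, for all $p,q\in P$,
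$$\rho(p)\le a_{1/2}(p)\,b(p), \tag{B}$$
$$\min\{\rho(p),\rho(q)\}\le a_{1/4}(p)\,b(q)\,\frac{1+b(p)}{1+b(q)}. \tag{C}$$
If only linear $F$ are admitted, the answer is (A) and (B). Thus (C) is the exact price of nonlinearity. The method attaining these orders returns to the data after solving (4), and tests its result in a direction supplied by the monotonicity of $F$. All these characterizations concern the worst $F$. A particular pair $K,F$ may allow better orders.

For products of linear operators, Brandt and Horn [3] analyse a double discrepancy principle, working with compatible singular systems of the factors. In statistics, Cai and Low [4] describe the cost of adaptation for linear functionals by a modulus of continuity between two classes, and our proof that (A) is necessary follows this idea. Composite regression functions with two smoothness indices are treated in [9]. The exponent $a_{1/4}$ is known from signal detection [8]. We also use distance estimation from a second sample, as in [14], and selection by pairwise comparisons, as in [2].

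Section 2 fixes the setting and treats the linear stage. Sections 3 and 4 construct the methods for bounded noise and white noise. Section 5 proves the lower bounds and draws the consequences, and section 6 gives the algorithm for bounded noise.

## 2 Preparatory Results

The following assumption is in force throughout.

**Assumption 2.1** *The space $X$ is infinite dimensional. The operator $K$ is compact and injective, with singular system $Ku_j=\sigma_jv_j$ and $1\ge\sigma_1\ge\sigma_2\ge\cdots$. The operator $F:X\to X$ is continuous and monotone. An element $x_0\in X$, a radius $R\ge1$ and the noise level $\delta\in(0,1)$ are given.*

By Minty's theorem [12], equation (4) has a unique solution $J_\beta(z)$ for every $z\in X$ and $\beta>0$. Subtracting two such equations and using monotonicity gives
$$\beta\|J_\beta(z)-J_\beta(z')\|^2\le\langle z-z',J_\beta(z)-J_\beta(z')\rangle. \tag{5}$$
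Hence $J_\beta$ has Lipschitz constant $1/\beta$. Since $x=J_\beta(F(x)+\beta(x-x_0))$, we also have
$$\|J_\beta(F(x))-x\|\le\|x-x_0\|. \tag{6}$$

**Assumption 2.2** *For some $p=(\nu,\mu)$ in a given set $P\subset(0,\infty)\times(0,1]$, the solution belongs to the set $M_p$ of all $x$ such that $\|x-x_0\|\le R$ and*
$$F(x)=(K^*K)^\nu w\quad\text{with }\|w\|\le R, \tag{7}$$
$$\|J_\beta(F(x))-x\|\le R\beta^\mu\quad\text{for all }\beta>0. \tag{8}$$

We order pairs componentwise. By (6), condition (8) matters only for $\beta\le1$. Therefore
$$M_q\subset M_p\quad\text{if }p\le q. \tag{9}$$
Write $\hat z=F(\hat x)$. For $\hat x\in M_p$ and any $z\in X$,
$$\|J_\beta(z)-\hat x\|\le\frac{\|z-\hat z\|}{\beta}+R\beta^\mu. \tag{10}$$

**REMARK 2.3** Condition (7) is the source condition of [6] for a power function. Condition (8) is the usual consequence of $x_0-\hat x=A^\mu w$, where $A=F'(\hat x)$ (cf. [15]). Indeed, suppose that the nonlinearity condition of [6],
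$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad\|\Phi(x,u,v)\|\le k_0\|v\|\|x-u\|,$$
holds on a ball about $\hat x$ containing $x_0$, and that $k_0\|x_0-\hat x\|\le1$. Since $\|(A+\beta I)^{-1}A\|\le1$, the difference $d=J_\beta(\hat z)-\hat x$ satisfies
$$\|d\|\le\|\beta(A+\beta I)^{-1}A^\mu w\|+\tfrac{k_0}{2}\|d\|^2.$$
By (6) the last term is at most $\|d\|/2$, so $\|d\|\le C_\mu\|w\|\beta^\mu$. If $F$ is linear and self-adjoint, spectral calculus gives $\|d\|\le\|w\|\beta^\mu$.

For white noise we replace (2) by the following.

**Assumption 2.4** *There is $r>0$ with $\sigma_j\asymp j^{-r}$. The data are*
$$y_j^\delta=\sigma_j\langle\hat z,u_j\rangle+\delta\xi_j,\qquad j\ge1,$$
*where the $\xi_j$ are independent standard normal variables.*

A *method* is a family of maps $S_\delta$ from the data to $X$. For white noise these maps are measurable and may be randomized. A method may depend on $K,F,x_0,R$ and $P$, but not on $p$.

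For bounded noise, let $E_p(\delta)$ be the supremum of $\|S_\delta(y^\delta)-\hat x\|$ over $\hat x\in M_p$ and all data satisfying (2). For white noise, let it be the supremum over $\hat x\in M_p$ of the root mean square error. We call $\rho:P\to(0,\infty)$ *attainable* if there is one method with
$$E_p(\delta)=O(\delta^t)\quad\text{as }\delta\to0,\qquad\text{for every }p\in P\text{ and }t<\rho(p).$$

### 2.1 A priori choice of the parameters

Assume (2), and let
$$z_\kappa^\delta=\sum_{\sigma_j\ge\kappa}\sigma_j^{-1}\langle y^\delta,v_j\rangle u_j.$$
By (7),
$$\|z_\kappa^\delta-\hat z\|\le R\kappa^{2\nu}+\delta/\kappa. \tag{11}$$
For $\nu\le1$, the Tikhonov approximation $(K^*K+\kappa^2I)^{-1}K^*y^\delta$ used in [6] satisfies the same bound and may be used instead. With $\kappa=\delta^{1-a(p)}$ and $\beta=\delta^{a(p)(1-b(p))}$, estimates (10) and (11) give
$$\|J_\beta(z_\kappa^\delta)-\hat x\|\le3R\,\delta^{a(p)b(p)}. \tag{12}$$

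### 2.2 An adaptive choice for the linear part

We need the balancing principle [11, 13] in the following form.

**LEMMA 2.5** *Let $w_0,\dots,w_m\in X$ and $e_0\ge\dots\ge e_m>0$, and put*
$$k=\max\{i:\|w_i-w_j\|\le2e_j\text{ for all }j\le i\}.$$
*If $\|w_j-w\|\le e_j$ for all $j\le l$, then $\|w_k-w\|\le3e_l$.*

**Proof.** For $j\le l$ we have $\|w_l-w_j\|\le2e_j$, so $k\ge l$. Thus $\|w_k-w\|\le\|w_k-w_l\|+e_l\le3e_l$. ∎

Let $z^\delta$ be the element selected by this rule from $w_i=z^\delta_{2^i\delta}$, with $e_i=2R\,2^{-i}$ and $0\le i\le\log_2(1/\delta)$.

**THEOREM 2.6** *(cf. [5, 13]) If (2) holds and $\hat x\in M_p$, then $\|z^\delta-\hat z\|\le12R\,\delta^{a(p)}$.*

**Proof.** Let $l$ be the largest index with $2^{-l}\ge\delta^{a(p)}$. For $i\le l$ we have $(2^i\delta)^{2\nu}\le\delta^{a(p)}\le2^{-i}$, so $\|w_i-\hat z\|\le e_i$ by (11). Apply Lemma 2.5 and use $2^{-l}<2\delta^{a(p)}$. ∎

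## 3 Convergence Under Bounded Noise

Let $\rho$ satisfy (A). For each accuracy $2^{-i}$, we collect the source sets on which this accuracy is required. We then choose the Lavrentiev parameter from the largest error of the linear stage among them:
$$P_i=\{q\in P:\delta^{\rho(q)}\le2^{-i}\},\qquad\beta_i=2^i\sup_{q\in P_i}\delta^{a(q)}. \tag{13}$$
Condition (A) implies $\rho\le1/2$. Hence $P_i$ is nonempty precisely for $0\le i\le m$, with some $m\le\frac12\log_2(1/\delta)$. Let $x^\delta$ be the element selected by Lemma 2.5 from $w_i=J_{\beta_i}(z^\delta)$, with $e_i=13R\,2^{-i}$.

**THEOREM 3.1** *Suppose that (2) and (A) hold. Then, for all $p\in P$ and $\hat x\in M_p$,*
$$\|x^\delta-\hat x\|\le78R\,\delta^{\rho(p)}.$$

**Proof.** Let $l$ be the largest index with $p\in P_l$, and let $i\le l$. Then $\beta_i\ge2^i\delta^{a(p)}$, and Theorem 2.6 gives
$$\|z^\delta-\hat z\|/\beta_i\le12R\,2^{-i}.$$
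For every $q\in P_i$, condition (A) with $p$ and $q$ interchanged gives
$$\delta^{a(q)b(p)}\le\max\{\delta^{\rho(p)},\delta^{\rho(q)}\}\le2^{-i}.$$
Consequently $\beta_i\le2^{i-i/b(p)}=2^{-i/\mu}$. By (10), $\|w_i-\hat x\|\le e_i$ for all $i\le l$. The assertion follows from Lemma 2.5 and $2^{-l}<2\delta^{\rho(p)}$. ∎

**REMARK 3.2** If the radius is unknown, one may run the method with $R=1+\log(1/\delta)$. On source sets of any fixed radius, the bound then holds for small $\delta$ with this logarithmic factor.

## 4 Convergence Under White Noise

Assumption 2.4 holds in this section. An event has *high probability* if its complement has probability $O(\delta^n)$ for every $n$, uniformly over the solutions under consideration.

The linear stage provides three kinds of information, with three different accuracies.

**LEMMA 4.1** *Let $\hat x$ satisfy (7) with the first component $\nu$ of a given pair $p$, and let $\zeta=\delta^s$ with $s>0$. Then, with high probability:*

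(a) *if $s<a_{1/2}(p)$, one can estimate $\hat z$ with error at most $\zeta$;*

(b) *if $s<a_{1/4}(p)$, one can estimate $\|\hat z-z\|$, for any given $z\in X$, with error at most $\zeta$;*

(c) *if $s<a(p)$, one can estimate $\langle\hat z,g\rangle$, for any given $g\in X$, with error at most $\zeta\|g\|$.*

*The probability bounds do not depend on $z$ or $g$.*

**Proof.** Let $N\ge1$ be the least integer with $R\sigma_{N+1}^{2\nu}\le\zeta/2$, so that $N\asymp\zeta^{-1/(2\nu r)}$. Let $\Pi$ be the orthogonal projection onto the span of $u_1,\dots,u_N$, and put
$$\tilde z=\sum_{j\le N}\sigma_j^{-1}y_j^\delta u_j=\Pi\hat z+\eta.$$
Then $\|\hat z-\Pi\hat z\|\le\zeta/2$. The coordinates of $\eta$ are independent centred normal variables with standard deviation at most $\tau=\delta/\sigma_N$. Moreover,
$$\tau N^\theta/\zeta\asymp\delta^{1-s/a_\theta(p)},\qquad\theta\in\{0,\tfrac14,\tfrac12\}, \tag{14}$$
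where $a_0=a$.

Put $\ell=1+\log(1/\delta)$. With high probability,
$$\|\eta\|\le\ell\tau\sqrt N,\qquad|\langle\eta,g\rangle|\le\ell\tau\|g\|.$$
By (14), the estimates $\tilde z$ and $\langle\tilde z,g\rangle$ prove (a) and (c).

For (b), put
$$D=\|\Pi\hat z-z\|,\qquad d=\big(\|\tilde z-z\|^2-\mathbb E\|\eta\|^2\big)_+^{1/2}.$$
By [10, Lemma 1], for $c_j\ge0$ the inequality
$$\Big|\sum c_j(\xi_j^2-1)\Big|\le4\ell^2\Big(\sum c_j^2\Big)^{1/2}$$
holds with probability at least $1-2\exp(-\ell^2)$. Hence, with $\gamma=2\ell\tau N^{1/4}$, we have $|d^2-D^2|\le\gamma D+\gamma^2$ with high probability. This implies $|d-D|\le2\gamma$. By (14), $2\gamma\le\zeta/2$ for small $\delta$, which proves (b). ∎

The main step concerns the union of two source sets.

**LEMMA 4.2** *Let $p=(\nu,\mu)$ and $q=(\nu',\mu')$. Suppose that $t>0$ is strictly smaller than the right hand sides of (A), (B), (C), both for $(p,q)$ and for $(q,p)$. Then there is a method whose error on $M_p\cup M_q$ is at most $10R\delta^t$ with high probability. If $F$ is linear, the restriction from (C) may be omitted.*

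**Proof.** Adding and subtracting an independent white noise of intensity $\delta$ produces two independent copies of the data with intensity $\sqrt2\,\delta$. Lemma 4.1 applies to each copy.

Put $e=\delta^t$. From the first copy, estimate $\hat z$ by Lemma 4.1(a) with index $\nu$ and accuracy $e^{1/b(p)}$. Apply $J_{e^{1/\mu}}$ to the estimate and call the result $x_p$. By (10), with high probability,
$$\|x_p-\hat x\|\le2Re\qquad\text{if }\hat x\in M_p. \tag{15}$$
By (9) and symmetry, this settles the case of comparable $p,q$. We may therefore assume $\nu<\nu'$ and $\mu'<\mu$.

Define $h$ by $h^{2+1/\mu}=e^{2+1/\mu'}$, and set
$$\beta=h^{1/\mu},\qquad\beta'=e^{1/\mu'},\qquad\zeta=\beta h,\qquad\zeta'=\beta'e.$$
Then
$$h\le e,\qquad\zeta h=\zeta'e=\beta'e^2,\qquad\zeta'\le\zeta,\qquad\beta'\le\beta. \tag{16}$$
The exponent of $\delta$ in $\zeta'$ is $t/b(q)$, which is smaller than both $a_{1/2}(q)$ and $a(p)$. The exponent in $\zeta$ is
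$$\frac{t\,(1+b(q))}{b(q)(1+b(p))}<a_{1/4}(p).$$

From the first copy, compute the estimate $z'$ of Lemma 4.1(a) with index $\nu'$ and accuracy $\zeta'$. Put
$$x'=J_{\beta'}(z'),\qquad x''=J_\beta(z'),\qquad g=x'-x''.$$
Condition (7) with index $\nu$ holds on both source sets. Conditionally on the first copy, parts (b) and (c) of Lemma 4.1 therefore give numbers $d,T$, computed from the second copy, such that with high probability
$$\big|d-\|z'-\hat z\|\big|\le\zeta,\qquad|T-\langle z'-\hat z,g\rangle|\le\zeta'\|g\|.$$
The method returns $x'$ if
$$d\le2\zeta\quad\text{and}\quad T\le2\zeta'\|g\|, \tag{17}$$
and returns $x_p$ otherwise. We argue on the intersection of the relevant high probability events.

If $\hat x\in M_q$, then $\|z'-\hat z\|\le\zeta'$. Thus (17) holds, and $\|x'-\hat x\|\le2Re$ by (10).

Now let $\hat x\in M_p$. If (17) fails, use (15). If it holds, then
$$\|z'-\hat z\|\le3\zeta,\qquad\langle z'-\hat z,g\rangle\le3\zeta'\|g\|. \tag{18}$$
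Let $x^*=J_{\beta'}(\hat z)$. From (8), (10) and (16) we obtain
$$\|x^*-\hat x\|\le Rh,\qquad\|x''-\hat x\|\le4Rh,\qquad\|x''-x^*\|\le5Rh.$$
For $D=\|x'-x^*\|$, the monotonicity inequality (5), together with (18) and (16), gives
$$\begin{aligned}
\beta'D^2&\le\langle z'-\hat z,g\rangle+\langle z'-\hat z,x''-x^*\rangle\\
&\le3\zeta'(D+5Re)+15R\zeta h\\
&=\beta'(3eD+30Re^2).
\end{aligned}$$
Hence $D\le(3+\sqrt{30R})e\le9Re$, and $\|x'-\hat x\|\le10Re$.

If $F$ is linear, omit the first test in (17), which was the only use of (C), and take
$$g=(F^*+\beta'I)^{-1}(x'-x_p).$$
Only the last case changes. There, the second inequality in (18) becomes
$$\langle x'-x^*,x'-x_p\rangle\le3\zeta'\|g\|\le3e\|x'-x_p\|.$$
Since $\|x^*-x_p\|\le3Re$, it follows that $\|x'-x_p\|\le6Re$. By (15), $\|x'-\hat x\|\le8Re$. ∎

**THEOREM 4.3** *Under Assumption 2.4, every $\rho$ satisfying (A), (B), (C) is attainable. If $F$ is linear, (A) and (B) suffice.*

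**Proof.** Fix $n\ge2$ and put $\gamma=1-1/n$. Round both components of each $p\in P\cap([1/n,n]\times[1/n,1])$ down to integer powers of $\gamma$. This produces a finite set $Q$, which is nonempty for large $n$. For $q\in Q$ let
$$t_q=\gamma^4\sup\{\rho(p):p\text{ is rounded to }q\}.$$
The functions $a_\theta$, $b$, $1+b$ and $b/(1+b)$ are nonnegative, increasing and concave in their respective variables. Rounding therefore reduces each by a factor no smaller than $\gamma$. Each right hand side in (A), (B), (C) is a product of at most three of them. Hence Lemma 4.2 applies to all $q,q'\in Q$ with $t=\min\{t_q,t_{q'}\}$.

Let $x_{qq'}=x_{q'q}$ be the resulting approximations, and put
$$e_{qq'}=10R\,\delta^{\min\{t_q,t_{q'}\}}.$$
Call $q$ accepted if $\|x_{qq}-x_{qq'}\|\le2e_{qq'}$ for all $q'\in Q$. Choose an accepted $k$ with the largest $t_k$, and return the projection of $x_{kk}$ onto the closed ball of radius $R$ about $x_0$. If nothing is accepted, return $x_0$.

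Let $\hat x\in M_q$. With high probability, $\|x_{qq'}-\hat x\|\le e_{qq'}$ for all $q'$. In that event $q$ is accepted, so $t_k\ge t_q$ and
$$\|x_{kk}-\hat x\|\le\|x_{kk}-x_{kq}\|+\|x_{kq}-\hat x\|\le30R\,\delta^{t_q}.$$
The projection does not increase this error, and the final error never exceeds $2R$. By (9), there is thus $\delta_n>0$ such that
$$E_p(\delta)\le32R\,\delta^{\gamma^4\rho(p)}$$
for all $\delta\le\delta_n$ and all $p\in P\cap([1/n,n]\times[1/n,1])$.

We may assume that $\delta_n$ decreases strictly to zero. Using the $n$th method for $\delta_{n+1}<\delta\le\delta_n$ proves the theorem. ∎

## 5 Lower Bounds Under Source Conditions

For a given $K$ we now construct operators $F$, independent of $\delta$, $P$ and $\rho$, for which the preceding results cannot be improved.

**THEOREM 5.1** *Let $K$ satisfy Assumption 2.1, and let $x_0=0$.*

(i) *For bounded noise, there is a compact, injective, positive self-adjoint linear $F$ for which every attainable $\rho$ satisfies (A).*

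(ii) *Under Assumption 2.4, there is a linear $F$ of the same kind for which every attainable $\rho$ satisfies (A) and (B).*

(iii) *Under Assumption 2.4, there is a compact, strictly monotone gradient mapping $F$ with Lipschitz continuous Fréchet derivative for which every attainable $\rho$ satisfies (A), (B) and (C).*

**Proof.** We build $F$ as an orthogonal sum of finite dimensional maps $F_n$ with $F_n(0)=0$. There are three types of blocks. Part (i) uses type I, part (ii) uses types I and II, and part (iii) uses all three.

List the combinations of an admitted type with rational pairs $p=(\nu,\mu)$ and $q=(\nu',\mu')$ in $(0,\infty)\times(0,1]$, repeating each combination infinitely often. For type III we require $\mu'<\mu$.

At stage $n$, let $u_j$ be the first singular vector not yet used. The block is spanned by $u_j$ and further unused singular vectors, determined by an integer $N>j$. It comes with a noise level $\delta_n$. With $n$ and $j$ fixed, we take $N$ so large that $\delta_n<1/n$, $\|F_n'\|\le1/n$, and the memberships asserted below hold. If $x$ lies in one block, so does $J_\beta(F(x))$. Membership in a source set can therefore be checked within the block.

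We use the following standard testing bound (cf. [16, Chapter 2]). Suppose that finitely many solutions $x_\omega$ have distance at least $H$ from $x'$. Suppose also that a mixture of their data distributions is within total variation distance $1/2$ of the distribution for $x'$. Then every method has root mean square error at least $H/4$ at $x'$ or at some $x_\omega$. Indeed, either the event $\|S_\delta-x'\|\ge H/2$ has probability at least $1/4$ under $x'$, or its complement has probability at least $1/4$ under the mixture.

*Type I.* Put
$$\zeta=\sigma_N^{2\nu},\qquad\delta_n=\sigma_N\zeta,\qquad\lambda=\zeta^{1/(1+\mu')},\qquad f_\pm=\tfrac12(u_j\pm u_N).$$
Define a positive self-adjoint map by $F_nf_+=f_+/n$ and $F_nf_-=\lambda f_-$. Consider
$$x=n\zeta f_+,\qquad x'=\tfrac12\big(n\zeta f_++\lambda^{\mu'}f_-\big).$$
Their images are
$$F(x)=\tfrac\zeta2(u_j+u_N),\qquad F(x')=\tfrac\zeta2u_j.$$
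As $N\to\infty$, both $x$ and $x'$ tend to zero, and each of
$$\|(K^*K)^{-\nu}F(x)\|,\quad\|F_n^{-\mu}x\|,\quad\|(K^*K)^{-\nu'}F(x')\|,\quad\|F_n^{-\mu'}x'\|$$
is at most $\frac12+o(1)$. By Remark 2.3, $x\in M_p$ and $x'\in M_q$ for large $N$. On the other hand,
$$\|KF(x)-KF(x')\|=\delta_n/2,\qquad\|x-x'\|\ge\tfrac13\lambda^{\mu'}=\tfrac13\delta_n^{a(p)b(q)}.$$
For bounded noise, the datum $KF(x)$ is admissible for both solutions. For white noise, the two distributions differ by a shift of half a standard deviation in one coordinate, so the testing bound applies. In either model,
$$\max\{E_p(\delta_n),E_q(\delta_n)\}\ge\tfrac1{12}\delta_n^{a(p)b(q)}. \tag{19}$$

*Type II.* The block is spanned by $u_j$ and $W=\operatorname{span}\{u_{N+1},\dots,u_{2N}\}$. Put
$$\zeta=\tfrac12\sigma_{2N}^{2\nu},\qquad\lambda=\zeta^{1/(1+\mu)},\qquad h=\lambda^\mu,\qquad x_\omega=\frac h{\sqrt N}\sum_{k=N+1}^{2N}\omega_ku_k, \tag{20}$$
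where $\omega_k=\pm1$. Thus $\lambda h=\zeta$ and $h=\zeta^{b(p)}$. Take $F_n=\lambda I$ and $\delta_n=\sigma_N\zeta N^{-1/2}$. Then $x_\omega\in M_p$ and $\zeta\asymp\delta_n^{a_{1/2}(p)}$.

Let the signs be independent and uniform. The sign $\omega_k$ affects only $y_k^\delta$, whose mean has modulus at most $\delta_n$. Any decision about this sign is therefore wrong with probability at least $\mathbb P(\xi_1>1)>1/7$. A coordinate with the wrong sign contributes at least $h^2/N$ to the squared error. Summing over $k$ gives
$$E_p(\delta_n)\ge h/\sqrt7\ge c\,\delta_n^{a_{1/2}(p)b(p)}. \tag{21}$$
Here and below, $c>0$ depends only on $K,p,q$.

*Type III.* Keep the block and the notation (20). Let $\phi:W\to[0,1]$ be a fixed smooth function of $\|w\|^2$ that vanishes near zero and equals one for $\|w\|\ge1/2$. Its first three derivatives are bounded by a constant $L$ independent of $N$. Put $\Lambda=2L^2+2L+1$ and
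$$\Psi(s,w)=\tfrac12s^2+\tfrac\Lambda2\|w\|^2+2\sin(s/2)\,\phi(w).$$
The second derivative of $\Psi$ in a direction $(s_1,w_1)$ is at least
$$\tfrac12s_1^2-2L|s_1|\|w_1\|+(\Lambda-2L)\|w_1\|^2,$$
which is positive definite. Thus $\Psi$ is strictly convex.

Define $\lambda'$ and $H$ by
$$H=(\lambda')^{\mu'},\qquad\Lambda\lambda'H^2=\lambda h^2.$$
Then
$$H\asymp\zeta^{\,b(q)(1+b(p))/(1+b(q))}. \tag{22}$$
Since $\mu'<\mu$, we have $H\ge h$ for large $N$. Let $F_n$ be the gradient of
$$su_j+w\longmapsto\lambda'H^2\,\Psi(s/H,w/h).$$
This map is strictly monotone. With an absolute constant $C$, it satisfies $\|F_n'\|\le C\lambda$ and $\|F_n''\|\le C\lambda/h\le C$. Moreover,
$$F_n(su_j)=\lambda'su_j\quad(s\in\mathbb R),\qquad F_n(w)=\lambda'Hu_j+\lambda w\quad(w\in W,\ \|w\|\ge h/2). \tag{23}$$

Take $x'=Hu_j$. By (23),
$$\|J_\beta(F(x'))-x'\|=\frac{\beta H}{\lambda'+\beta}\le\beta^{\mu'}.$$
For $\beta\le\lambda$, formula (23) also gives $J_\beta(F(x_\omega))=\frac{\lambda}{\lambda+\beta}x_\omega$, whose distance from $x_\omega$ is at most $\beta^\mu$. For $\beta>\lambda$, the same bound follows from (6), since $h<\beta^\mu$.

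Finally, $\lambda'H\to0$ as $N\to\infty$, while $\|(K^*K)^{-\nu}\lambda x_\omega\|\le1/2$. Hence $x'\in M_q$ and $x_\omega\in M_p$ for large $N$.

We have $\|x'-x_\omega\|\ge H$, although $F(x')$ and $F(x_\omega)$ have the same component along $u_j$. Choose $\delta_n=\sigma_N\zeta N^{-1/4}$, so that $\zeta\asymp\delta_n^{a_{1/4}(p)}$. In units of $\delta_n$, the means of the data differ only by $\omega_km_k$ for $N<k\le2N$, where $0<m_k\le N^{-1/4}$.

The likelihood ratio of the uniform mixture with respect to the distribution for $x'$ has second moment
$$\prod_k\cosh(m_k^2)\le\exp\Big(\tfrac12\sum_km_k^4\Big)\le\exp(1/2)<2.$$
By the Cauchy–Schwarz inequality, the total variation distance is less than $1/2$. The testing bound and (22) give
$$\max\{E_p(\delta_n),E_q(\delta_n)\}\ge c\,\delta_n^{\,a_{1/4}(p)b(q)(1+b(p))/(1+b(q))}. \tag{24}$$

*Conclusion.* The blocks exhaust the basis $(u_j)$. Their sum $F$ is a strictly monotone gradient mapping. It is compact because $F_n(0)=0$ and $\|F_n'\|\le1/n$. The uniform bound on $F_n''$ shows that it has a Lipschitz continuous Fréchet derivative. Without type III, it is linear, positive and self-adjoint.

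For fixed rational parameters, each relevant bound among (19), (21), (24) holds along a sequence $\delta_n\to0$. Suppose that an attainable $\rho$ violated (A), (B), or (C) with $\mu'<\mu$. Replace the offending pairs by slightly larger rational pairs, leaving a second component equal to one unchanged. By (9) the errors do not increase. By continuity of the exponents, we obtain a contradiction with the corresponding lower bound. For $\mu'\ge\mu$, condition (C) follows from (B). ∎

The operator in (iii) is not claimed to satisfy the nonlinearity condition of Remark 2.3. Theorems 3.1, 4.3 and 5.1 together give the main result.

**THEOREM 5.2** *Let $K$ satisfy Assumption 2.1, let $P\subset(0,\infty)\times(0,1]$, and let $\rho:P\to(0,\infty)$.*

(i) *For bounded noise, $\rho$ is attainable for every continuous monotone $F$ and every $x_0$ if and only if (A) holds. In that case the method of section 3 satisfies $E_p(\delta)\le78R\,\delta^{\rho(p)}$.*

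(ii) *Under Assumption 2.4, $\rho$ is attainable for every continuous monotone $F$ and every $x_0$ if and only if (A), (B), (C) hold.*

(iii) *Under Assumption 2.4, $\rho$ is attainable for every bounded linear monotone $F$ and every $x_0$ if and only if (A), (B) hold.*

Taking $P$ to be one point, we see that the optimal exponents with known smoothness are $ab$ for bounded noise and $a_{1/2}b$ for white noise. In particular, the order $\delta^{a(p)}$ of [6] cannot be guaranteed with a fixed initial guess. In the next two corollaries, attainability is meant for all $F$ and $x_0$.

**COROLLARY 5.3** *For bounded noise, $ab$ is attainable on $P$ if and only if $P$ is totally ordered. On a closed rectangle with least element $p_-$ and greatest element $p_+$, the largest $c$ for which $c\,ab$ is attainable is*
$$\max\left\{\frac{a(p_-)}{a(p_+)},\ \frac{b(p_-)}{b(p_+)}\right\}.$$
*On $(0,1]^2$, no positive multiple of $ab$ is attainable.*

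**Proof.** For $\rho=c\,ab$, condition (A) reads
$$c\le\max\{a(p)/a(q),\ b(q)/b(p)\},\qquad p,q\in P.$$
The right hand side is less than one exactly when $\nu<\nu'$ and $\mu'<\mu$. On a rectangle, it is smallest when $p$ has the least $\nu$ and greatest $\mu$, and $q$ is the opposite corner. Letting $p_-\to(0,0)$ gives the last assertion. ∎

**COROLLARY 5.4** *Under Assumption 2.4, the optimal exponent $a_{1/2}b$ is attainable on $[\nu_1,\nu_2]\times(0,1]$ if and only if*
$$\frac{\nu_2}{\nu_1}\le\frac{4r+2}{4r+1}.$$
*If only linear $F$ are admitted, the necessary and sufficient condition is $\nu_2/\nu_1\le(2r+1)/(2r)$.*

**Proof.** The two conditions say, respectively, that $a_{1/2}(q)\le a_{1/4}(p)$ and $a_{1/2}(q)\le a(p)$ throughout the strip.

Let $\rho=a_{1/2}b$. If $b(q)\ge b(p)$, then $\rho(p)$ is at most the right hand sides of (A) and (C). If $b(q)<b(p)$, the first condition bounds $\rho(q)$ by both right hand sides, and the second bounds it by that of (A). This proves sufficiency.

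For necessity take $p=(\nu_1,\varepsilon)$ and $q=(\nu_2,\varepsilon^2)$. Divide (C), respectively (A), by $b(q)$ and let $\varepsilon\to0$. ∎

**REMARK 5.5** The loss also occurs for a simple system of integral equations. Let $V$ be the Green's operator of $-d^2/dt^2$ on $L^2(0,1)$ with Dirichlet conditions. Take $x_0=0$ and
$$K=\begin{pmatrix}V&0\\0&V^2\end{pmatrix},\qquad F=\frac12\begin{pmatrix}V+V^2&V-V^2\\V-V^2&V+V^2\end{pmatrix}.$$
For $p=(3/4,1)$ and $q=(1,1/2)$, estimate (12) gives the exponents $3/10$ and $2/9$.

Let $Vu=su$ with $\|u\|=1$, and put $f_\pm=\frac12(u,\pm u)$. As for type I, $x=s^2f_+$ lies in $M_p$ and $x'=\frac12(s^2f_++sf_-)$ lies in $M_q$. Their data differ by $s^5/2$, while $\|x-x'\|\ge s/3$. Thus no method attains an exponent greater than $1/5$ on $M_p\cup M_q$.

### 5.1 A single solution

The losses by a power of $\delta$ found above concern uniform bounds. For individual solutions we prove a weaker statement: the optimal order still cannot be guaranteed, even with constants depending on the solution and with a prescribed logarithmic factor.

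**THEOREM 5.6** *Let $F$ be as in Theorem 5.1(i), with $x_0=0$. Let $P$ be a compact rectangle with nonempty interior, and let $g(\delta)=\delta^{-o(1)}$ be a positive function. For every method there are $p\in P$ and $\hat x\in M_p$ such that*
$$\limsup_{\delta\to0}\ \sup_{\|y^\delta-KF\hat x\|\le\delta}\frac{\|S_\delta(y^\delta)-\hat x\|}{g(\delta)\,\delta^{a(p)b(p)}}=\infty.$$

**Proof.** The set $M_p$ is the ball of radius $R$ for the extended-valued norm
$$|x|_p=\max\Big\{\|x\|,\ \|(K^*K)^{-\nu}Fx\|,\ \sup_{0<\beta\le1}\beta^{1-\mu}\|(F+\beta I)^{-1}x\|\Big\}.$$
This expression is lower semicontinuous in $(p,x)$. Hence $Z=\{(p,x):p\in P,\ x\in M_p\}$ is closed in $P\times X$.

Let $Z_m$ consist of the points of $Z$ for which
$$\|S_\delta(\tilde y)-x\|\le m\,g(\delta)\delta^{a(p)b(p)}\quad\text{whenever }\delta<1/m\text{ and }\|\tilde y-KFx\|<\delta.$$
The strict inequality for the data makes $Z_m$ closed. If the theorem fails, these sets cover $Z$. By Baire's theorem, some $Z_m$ has a relatively interior point $(p_*,x_*)$.

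Truncation to finitely many blocks does not increase $|\cdot|_p$. After truncating $x_*$ and shrinking it slightly, we may assume that it lies in finitely many blocks and that $|x_*|_{p_*}<R$.

The function $p\mapsto|x_*|_p$ is then upper semicontinuous. Its second term is continuous. Its third term is nondecreasing in $\mu$, and is continuous for $\mu<1$ because $\|(F+\beta I)^{-1}x_*\|$ is bounded.

There are therefore $\varepsilon\in(0,1)$ and a neighbourhood $P'$ of $p_*$ in $P$ such that $(p,x_*+\varepsilon x)\in Z_m$ for all $p\in P'$ and $x\in M_p$. By linearity, the method
$$y^\delta\longmapsto\varepsilon^{-1}\big(S_\delta(KFx_*+\varepsilon y^\delta)-x_*\big)$$
attains $ab$ on $P'$. Since $P'$ is not totally ordered, $ab$ violates (A) there. This contradicts Theorem 5.1(i). ∎

## 6 Implementation of the adaptive method

For bounded noise, equation (4) need only be solved approximately. By (5),
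$$\|x-J_\beta(z)\|\le\beta^{-1}\|F(x)+\beta(x-x_0)-z\|, \tag{25}$$
so the residual certifies the accuracy of any solver, including Newton's method. If $F$ has Lipschitz constant $L$, the classical iteration
$$x\longmapsto x-\frac{\beta}{(L+\beta)^2}\big(F(x)+\beta(x-x_0)-z\big)$$
is a contraction with factor $(1-\beta^2/(L+\beta)^2)^{1/2}$. It therefore converges from every starting point.

#### Step I

- Choose $\rho$ satisfying (A).
- Compute $z^\delta$ as in section 2.2.

#### Step II

- Compute $\beta_0,\dots,\beta_m$ from (13).
- For each $i$, find $w_i$ with $\|F(w_i)+\beta_i(w_i-x_0)-z^\delta\|\le2^{-i}\beta_i$.

#### Step III

- Let $k$ be the largest index with $\|w_k-w_j\|\le28R\,2^{-j}$ for all $j\le k$.
- Return $w_k$.

By (25), the proof of Theorem 3.1 applies with $e_i=14R\,2^{-i}$. Hence
$$\|w_k-\hat x\|\le84R\,\delta^{\rho(p)}\qquad\text{for all }p\in P,\ \hat x\in M_p.$$
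At most $1+\frac12\log_2(1/\delta)$ strongly monotone equations are solved, and $x_0$ does not depend on $\delta$.
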